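# The cost of exact recovery for incremental and diffusion compressive sensing strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A fusion center can recover a fixed $s$-sparse signal of length $N$ from $s+1$ generic noiseless measurements. We determine the cost of this task in a network of $J$ sensors that hold $m\le s$ measurements each and know only their own random sensing matrices. Messages are real numbers, local computations are arbitrary piecewise analytic maps, and signals may have any dynamic range.

For one incremental cycle, let the matrices be Gaussian, with $\ln^2N\ll s\ll\sqrt N$ and $m\ll s$. If each node forwards $B\ge2N$ numbers and $B/(sN)\to\theta<1$, then $(1+o(1))(1-\theta)^2s^2/2$ measurements are necessary and sufficient. For diffusion with $R$ rounds and $D$ transmitted numbers, every strategy needs
$$m+R+D/N\ge(1-o(1))s$$
when $s\to\infty$ and $s+J^2m\ll N$. This bound is attained on fully connected Gaussian networks with more than $s$ measurements when $s^2\ll N$, counting a finite bit string as one number. Both lower bounds already hold for finding the support.

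**Keywords:** Compressive sensing, Wireless sensor networks, Incremental and diffusion strategy, Exact recovery, Lower bounds.

## 1. Introduction

Compressive sensing (CS) reconstructs a sparse signal from few linear measurements [1], [2]. Without noise, the reconstruction is exact whatever the sizes of the nonzero entries. A fixed $s$-sparse signal is determined by $s+1$ generic measurements [3]. Under the restricted isometry property (RIP), hard thresholding pursuit (HTP) [4] finds it in $O(s)$ iterations [5].

In a wireless sensor network, the rows of the sensing matrix belong to different nodes, and collecting them at a fusion center is expensive. The distributed LASSO [7] and distributed iterative hard thresholding [8] instead exchange vectors of length $N$. The schemes of [9] use shorter messages, but assume many samples per node and a lower bound on the nonzero entries.

Azarnia, Tinati, Sharifi and Shiri [6] introduced incremental and diffusion versions of HTP, called DIHTP and DDHTP. Their experiments show exact recovery after very few iterations, with fewer measurements per node than without cooperation. Their theorems, however, need an RIP condition at every node, and hence $m\ge2s$. They leave open whether cooperation can give fast and economical exact recovery when no node can succeed alone.

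Existing lower bounds do not settle this question. The results of [10]-[12] concern estimation error, and impose no penalty once each node may forward about $N$ numbers. For noiseless dense regression in dimension $d$, the sample bounds of [13] and their recent strengthening [14] apply to $O(d^2)$ bits of memory. Applied on a known support, they cover $O(s^2)$ bits. We know of no earlier lower bound for exact sparse recovery that covers messages of between $N$ and $sN$ real numbers.

In this paper, we answer the question for both modes of cooperation. Throughout, the measurements are noiseless, the matrices are private, the dynamic range is unrestricted, and computations are piecewise analytic (Definition 1). The contributions are as follows:

- For $m\ll s\ll\sqrt N$, one incremental cycle needs order $s^2$ measurements unless the nodes forward about $sN$ numbers, the size of the data that a fusion center would use.
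- For Gaussian matrices and $s\gg\ln^2N$, a polynomial-time greedy algorithm matches this bound, including its leading constant.
- For $s+J^2m\ll N$, every diffusion strategy pays for each unit of sparsity, to leading order, with one local measurement, one round, or $N$ transmitted numbers.
- On fully connected Gaussian networks with $s^2\ll N$, these three resources can be exchanged at exactly these rates. The matching algorithm uses exhaustive search and counts a finite bit string as one number.

Bounding real-valued communication by Jacobian ranks goes back to Abelson [15] and Luo and Tsitsiklis [16]. Signals with widely separated scales appear in the lower bounds of [17]. Hiding a new random index in each round resembles pointer chasing [18]. Our new step is to show that one more very small entry destroys most of the exact equations that the network has assembled.

*Notation:* Table 1 collects the recurring symbols.

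Table 1: The main symbols

| Symbol | Description |
|---|---|
| $J$, $m$, $M$ | Number of nodes, rows per node, and rows in total |
| $A$, $y$ | Stacked sensing matrix and measurements |
| $a_i$, $A_S$ | Column $i$ of $A$, and the columns indexed by $S$ |
| $Z_j=(A_j,y_j)$ | Data of node $j$ |
| $B$ | Length of the incremental message |
| $R$, $D$ | Number of rounds and of transmitted numbers |
| $e_i$, $\bar S$ | Standard basis vector, complement of $S$ |

## 2. Preliminaries

Node $j$ observes
$$y_j=A_jx,\qquad A_j\in\mathbb R^{m\times N},\tag{1}$$
where $x$ has at most $s$ nonzero entries and $2\le s<N$. The stacked matrix $A$ is random and has a density. We call it *Gaussian* if its entries are independent $\mathcal N(0,1)$. Initially, node $j$ knows only $Z_j$ and the problem parameters.

Real-valued messages need some restriction, since interleaving infinitely many digits would fit a whole matrix into one number.

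**Definition 1.** A Borel map $f:\mathbb R^a\to\mathbb R^b$ is *piecewise analytic* if, for every real analytic $g:U\to\mathbb R^a$ on an open Euclidean set $U$, the map $f\circ g$ is analytic near almost every point of $U$.

This class is closed under composition and under forming tuples. It contains every program that always halts and uses arithmetic, comparisons, rounding, roots, exponentials and logarithms. Indeed, such a program has countably many finite computation paths. Along each path, a test or rounding of an analytic function is locally constant outside a null set.

Thresholding, least squares and exhaustive search are therefore allowed. Any finite bit string can also be sent as one integer. The lower bounds thus hold even if the nodes share their entire matrices to any finite precision.

Strategies are defined on all inputs $(A,y)$. They may use a shared seed that is independent of $A$ and takes countably many values. The *success level* $p$ is the infimum, over $s$-sparse $x$, of the probability of finding $\operatorname{supp}(x)$. Exact recovery of $x$ also gives its support.

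## 3. The proposed approach

We treat the incremental mode first and the diffusion mode second. In each case an algorithm is followed by a bound for all strategies.

### 3.1. Incremental compressive sensing strategy

A *one-cycle strategy* computes
$$W_0=0,\qquad W_j=f_j(W_{j-1},Z_j),\quad j=1,\dots,J,\tag{2}$$
with piecewise analytic $f_j$. Here $W_j\in\mathbb R^B$ for $j<J$, and $W_J\in\{0,1\}^N$ indicates the estimated support.

#### 3.1.1. Incremental algorithm

The algorithm is a stagewise matching pursuit [19] that reads one row at a time. A node with $m$ rows performs $m$ such steps. The parameters are integers $\beta\in[0,s]$, $d$ and $\ell$. The message permanently carries the first $\beta$ rows and their measurements. Starting from $T=\emptyset$, repeat the following:

1. **Fit.** Put $n=|T|+d$. Take the first $\min(n,\beta)$ stored rows and $(n-\beta)_+$ new rows. For the new rows, carry only the measurements and the columns in $T$. Let $\hat x$ be the least-squares solution supported on $T$.
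2. **Search.** For $q=1,\dots,s$, read $\ell$ more rows $\alpha_t$, with residuals $r_t=y_t-\langle\alpha_t,\hat x\rangle$. Accumulate $g=\sum r_t\alpha_t$ and $v=\sum r_t^2$ over the $q\ell$ rows of this search. If $v=0$, output $\hat x$. Otherwise let
$$I=\{i\notin T:\ g_i^2>8v\ln N\}.$$
If $|I|\ge q$, replace $T$ by $T\cup I$ and return to step 1.

The algorithm gives up if $|T|>s$, if a search ends without an update, or if the rows run out. Its message has $(\beta+1)N+O(s^2)$ entries, and it packs no bit strings.

**Theorem 1:** Let $A$ be Gaussian and $0<\eta<1$. There is a constant $C_\eta$ such that, if
$$M\ge\tfrac12(s-\beta)^2+\eta s^2+C_\eta\,s\ln(es)\ln N,\tag{3}$$
then for suitable $d$ and $\ell$ the algorithm recovers each fixed $s$-sparse signal with probability at least $1-2e^{-s/2}-3/N$.

*Proof of Theorem 1:* see Appendix A.

#### 3.1.2. Lower bound for all one-cycle strategies

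**Theorem 2:** Let $A$ have a density, and put $\kappa=(B+sM)/(N-s)$. If $u>0$ and
$$M\le\tfrac12(s-m-\kappa)_+^2-u,\tag{4}$$
then every one-cycle strategy has success level
$$p\le e^{-2u^2/s^3}+\frac1{N-s}.$$

*Proof of Theorem 2:* see Appendix B.

The two theorems give a sharp result. Let $A$ be Gaussian, and suppose that
$$\ln^2N=o(s),\quad s^2=o(N),\quad m=o(s),\quad B\ge2N,\quad B/(sN)\to\theta\in[0,1).$$
Then the least number of measurements that permits $p\ge1/2$ is
$$M^*=\left(\tfrac12(1-\theta)^2+o(1)\right)s^2.\tag{5}$$
For the upper bound, take $\beta=\lfloor B/N\rfloor-2$ and arbitrarily small fixed $\eta$. For the lower bound, $M\le s^2$ gives $\kappa=(\theta+o(1))s$, and we take $u=\eta s^2$.

The quadratic cost has a simple explanation. To see a very small entry, the network must first cancel the $k$ larger ones, which takes $k$ exact equations. Once it finds the new entry, only about $B/N$ of these equations remain usable, since the corresponding column was not kept for the others. The missing equations must be measured again.

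### 3.2. Diffusion compressive sensing strategy

In each of $R$ rounds, every node broadcasts a vector. This vector is a piecewise analytic function of its data and of all earlier messages. On every input, the messages contain at most $D$ nonzero numbers in total. Each node then estimates the support by a piecewise analytic map. The strategy succeeds if at least one estimate is correct.

This model simulates diffusion on any fixed or time-varying graph, with arbitrary combination rules and unlimited local memory.

#### 3.2.1. Diffusion algorithm

Assume a fully connected network with $M\ge s+1$. Choose an integer $\beta\ge0$ with $n=m+\beta\le s$. Only the first $s+1$ rows are used.

1. In round 1, the nodes broadcast their measurements and their rows rounded to a fixed precision. Each node encodes its rounded rows as one integer. Rows $m+1,\dots,n$ are also broadcast exactly.
2. In round 2, node 1 finds a best $(n-1)$-sparse least-squares fit to the first $n$ equations. It broadcasts the support $T$ as one integer.
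3. In each later round, the nodes broadcast exactly the columns newly added to $T$. Let $\tilde A$ be the matrix that is exact on $T$ and rounded elsewhere. All nodes compute the same $s$-sparse minimizer $\hat x$ of $\|\tilde A\hat x-y\|_2$ and add its support to $T$.

**Theorem 3:** Let $A$ be Gaussian and $0<\eta<1$. There is a precision depending only on $N,s,\eta$ for which, for each fixed $s$-sparse $x$, all nodes obtain $\hat x=x$ with probability at least $1-\eta$, using
$$R=s+4-m-\beta,\qquad D\le\beta N+R(s+1)^2.\tag{6}$$

*Proof of Theorem 3:* see Appendix C.

#### 3.2.2. Lower bound for all diffusion strategies

**Theorem 4:** Let $A$ have a density, let each node hold at most $m$ rows, and put $\gamma=2s(s+JM)/(N-s)$. Every diffusion strategy with success level $p$ satisfies
$$m+R+\frac DN\ge ps-1-\gamma.\tag{7}$$
Moreover, if $\Delta=s-1-m-R-D/N$ is positive, then
$$p\le e^{-\Delta^2/(2s)}+3\gamma/\Delta.\tag{8}$$

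*Proof of Theorem 4:* see Appendix D.

If $s\to\infty$ and $s+JM=o(N)$, then (8) shows that any fixed positive success level requires
$$m+R+D/N\ge(1-o(1))s.\tag{9}$$
Theorem 3 attains (9) when $s^2=o(N)$. For fixed $s,m,J$, as $N\to\infty$ and $p\to1$, the bounds (6) and (7) place the optimal value of $m+R+D/N$ between $s-1$ and $s+4$.

## 4. Comparison of the strategies

The comparisons below are consequences of (9). They assume $p\ge1/2$, $s\to\infty$ and, except in the third item, $s+JM=o(N)$.

**Forwarding raw data.** Sending $s+1-m$ rows to one node achieves exact recovery with $(s+1-m)(N+1)$ numbers. Every strategy with $R=o(s)$ needs $D\ge(s-m-o(s))N$. If $m/s$ stays below a constant less than one, fast in-network processing therefore saves no traffic to leading order.

**Sparse messages.** If each node sends at most $L$ numbers per round, then
$$R\ge\frac{s-m-o(s)}{1+JL/N}.$$
For messages of the DDHTP type, $L=O(s)$. When $Js=o(N)$, such a strategy needs $s-m-o(s)$ rounds, whatever its local update.

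**Several incremental cycles.** Suppose that $m\le s/4$, $M\ge s$ and $M^2=o(sN)$. Divide the ring into at most $5M/s$ arcs of at most $s/2$ rows. Treat each arc as a node and each hop between arcs as a round. A strategy with $c$ cycles and messages of length $B$ then needs
$$c\,M\,(1+B/N)\ge\left(\tfrac1{10}-o(1)\right)s^2.$$

**Scope.** The difficult signals have a very large dynamic range, which depends on the strategy. We claim no lower bound for a fixed accuracy or a bounded dynamic range. The bounds are also empty for $m\ge s$, so they do not contradict the experiments of [6].

The difficult signals do have a uniform support and amplitudes with a density. Theorems 2 and 4 therefore apply, with $p=1$, to any strategy that succeeds almost surely on signals with uniform support and Gaussian amplitudes.

## 5. Conclusions

We determined the leading-order cost of exact recovery from private Gaussian matrices, for piecewise analytic strategies in the parameter ranges stated above. One incremental cycle needs about $(s-B/N)^2/2$ measurements. Diffusion needs $m+R+D/N$ to reach about $s$. The lower bounds hold for every matrix distribution with a density. The corresponding trade-offs for a prescribed finite dynamic range are not determined here.

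## Appendix A. Proof of Theorem 1

Let $S=\operatorname{supp}(x)$, and choose
$$d=\lceil\eta s\rceil,\qquad K=8e^{1+4/\eta}/\eta,\qquad \ell=\lceil65(1+K)\ln(es)\ln N\rceil.$$

*The fit.* Each set $T$ occurs at most once. We may therefore draw in advance, for every $T\subseteq S$, the new rows that its fit would use. Fix such a $T$, and put $k=|T|$, $E=\|x_{\bar T}\|_2^2$ and $h=x-\hat x$.

The entries outside $T$ act as independent Gaussian noise of variance $E$. For $k\ge1$, it follows that $\|h_T\|_2^2$ has the law of $E\,w^\top V^{-1}w$. Here $w\sim\mathcal N(0,I_k)$, and $V$ is an independent standard Wishart matrix with $k+d$ degrees of freedom. By [20, Theorem 3.2.12], this is the law of $E\chi_k^2/\chi^2_{d+1}$.

Chernoff bounds give
$$\Pr(\chi_k^2>8s)\le2^{s/2}e^{-2s},\qquad \Pr(\chi^2_{d+1}<8s/K)\le\left(\frac{8e}{K\eta}\right)^{\eta s/2}=e^{-2s}.$$
A union bound over $T\subseteq S$ shows that, except with probability $2e^{-s/2}$, every such fit satisfies
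$$\|h\|_2^2\le(1+K)E.\tag{A.1}$$

*The search.* If $T=S$, then $h=0$ and the algorithm outputs $x$. Suppose that $T\subsetneq S$. Given $h$, the search rows are independent Gaussian vectors. Conditioning on their residuals gives
$$\frac{g_i}{\sqrt v}=\frac{h_i\sqrt v}{\|h\|_2^2}+\xi_i,$$
where $\xi_i$ is centered Gaussian with variance at most one.

Each event $|\xi_i|>\sqrt{8\ln N}$ has probability at most $2N^{-4}$. The event $v<q\ell\|h\|_2^2/2$ has probability at most $e^{-\ell/16}\le N^{-4}$. There are at most $s$ such searches and $s$ values of $q$. Except with probability $3/N$, none of these events occurs.

In that case $I\subseteq S$. By (A.1), $I$ also contains every $i\notin T$ with
$$x_i^2\,q\ell>64(1+K)E\ln N.$$
Since $\sum_{q\le s}1/q\le\ln(es)$, there is a $q$ for which the $q$th largest value of $x_i^2$ outside $T$ is at least $E/(q\ln(es))$. The search ends with an update no later than this $q$.

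*The count.* A search of $q\ell$ rows adds at least $q$ correct indices. The total number of rows is thus at most
$$\beta+\sum_{k=0}^s(k+d-\beta)_++(s+1)\ell,$$
which is bounded by the right side of (3). ∎

## Appendix B. Proof of Theorem 2

We first develop tools that are also used in Appendix D.

Regard all messages as functions of unrestricted data $z=(A,y)$. A gradient is then a pair $(H,\phi)\in\mathbb R^{M\times N}\times\mathbb R^M$. We use the following notation:

- $\mathcal R(G,z)$ is the span of the gradients of the components of $G$ at $z$.
- $E_j$ is the space of pairs supported on the rows of node $j$.
- $L_j\subset\mathbb R^M$ is the space of vectors supported on those rows.
- $P_S(H,\phi)$ is the matrix $H$ with its columns in $S$ set to zero.

Let $S=\operatorname{supp}(x)$ and $z=(A,Ax)$. For $G$ analytic near $z$, define
$$\Phi(G)=\{\phi\in\mathbb R^M:\ (-\phi x^\top,\phi)\in\mathcal R(G,z)\}.\tag{B.1}$$
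These are the combinations of equations that $G$ retains to first order. We call $G$ *regular at $(A,x)$* if it is analytic with constant rank near $z$, and $A_S^\top$ is injective on $\Phi(G)$.

By the analytic rank theorem, a map of constant rank factors locally as $G=g\circ\pi$. Here $g$ is analytic and $\pi$ is an analytic submersion with the same gradient span as $G$. Let $\iota_S(A,x)=(A,Ax)$ on $\mathbb R^{M\times N}\times\mathbb R^S$. The pullback of $(H,\phi)$ under $\iota_S$ is $(H+\phi x^\top,A_S^\top\phi)$. Thus the injectivity condition says exactly that $\pi\circ\iota_S$ is a submersion at $(A,x)$.

**Lemma 1:** Fix $S$, a map $G$ and a piecewise analytic $f$. For almost every $(A,x)\in\mathbb R^{M\times N}\times\mathbb R^S$ at which $G$ is regular, $f\circ G$ is regular, and $\mathcal R(f\circ G,\cdot)\subseteq\mathcal R(G,\cdot)$ near $z$.

*Proof.* Use the local factorization. The map $f\circ g$ is analytic with locally constant rank on an open set $U'$ of full measure. Since $\pi\circ\iota_S$ is a submersion, almost every nearby $(A,x)$ is mapped into $U'$.

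At such a point, $f\circ G=(f\circ g)\circ\pi$ is analytic with constant rank on a full neighborhood of $z$. The chain rule gives the inclusion, so $\Phi(f\circ G)\subseteq\Phi(G)$. Countably many such neighborhoods cover the regular points. ∎

**Lemma 2:** Let $W$ take values in $\mathbb R^B$ and be regular at $(A,x)$, with $|S|=k$. There are integers $b_i\in[0,k]$, for $i\notin S$, with
$$\sum_{i\notin S}b_i\le B+kM,$$
such that for all small $\epsilon\ne0$, $W$ is regular at $(A,x+\epsilon e_i)$ and $\dim\Phi(W)=b_i$ there.

*Proof.* Replace $W$ by its local submersion $\pi$. Being a submersion is an open condition, and it is preserved when a variable is added. Hence regularity persists for small $\epsilon$.

Write $\Phi_0$ for the space (B.1) at $x$, and $\Phi_{i,\epsilon}$ for the space at $x+\epsilon e_i$. Regularity gives $\dim\Phi_0\le k$. The dimension of $\Phi_{i,\epsilon}$ is determined by the rank of a matrix that is analytic in $\epsilon$. It therefore has one value $b_i$ for all small $\epsilon\ne0$. Along a sequence $\epsilon\to0$, these spaces converge to a space $\Phi_i\subseteq\Phi_0$ of dimension $b_i$.

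The gradients of $\pi$ are independent. So there is a linear map $\lambda$ on $\Phi_0$ with $(-\phi x^\top,\phi)=\nabla\pi(z)\lambda(\phi)$. Let
$$Q(w)=\frac{d}{dt}\nabla\pi(A,y+tw)\Big|_{t=0},$$
and define
$$\Lambda=P_S\mathcal R(W,z)+\operatorname{span}\{P_SQ(w)\lambda(\psi):\ w\in\mathbb R^M,\ \psi\in\Phi_0\}.$$
This space does not depend on $i$. By bilinearity, $\dim\Lambda\le B+kM$.

Take $\phi\in\Phi_i$, and choose $\phi_\epsilon\in\Phi_{i,\epsilon}$ tending to $\phi$. Then
$$\left(-\phi_\epsilon(x+\epsilon e_i)^\top,\phi_\epsilon\right)=\nabla\pi(A,y+\epsilon a_i)\lambda_\epsilon,\qquad\lambda_\epsilon\to\lambda(\phi).$$
Applying $P_S$ and expanding gives
$$-\epsilon\,\phi_\epsilon e_i^\top=P_S\nabla\pi(z)\lambda_\epsilon+\epsilon P_SQ(a_i)\lambda_\epsilon+O(\epsilon^2).$$
The first term on the right lies in $\Lambda$. Divide by $\epsilon$ and pass to the limit modulo $\Lambda$ to obtain $\phi e_i^\top\in\Lambda$. The spaces $\Phi_ie_i^\top$ occupy different columns, so $\sum b_i\le\dim\Lambda$. ∎

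**The difficult signal.** Let $i_1,\dots,i_s$ be uniformly random distinct indices, and let $\epsilon_k$ be uniform on $(0,\rho_k)$. The index sequence, the amplitudes, $A$ and the seed are independent. Put
$$x^k=\sum_{l\le k}\epsilon_le_{i_l},\qquad S_k=\{i_1,\dots,i_k\},\qquad z^k=(A,Ax^k).$$
Let $\mathcal F_k$ be generated by $A$, the seed, and the first $k$ indices and amplitudes. We use three observations.

(a) Given the indices and the seed, $(A,x^k)$ has a density. Statements valid almost everywhere therefore hold almost surely.

(b) At step $k$ we use finitely many statements that hold, given $\mathcal F_k$, for all sufficiently small $\epsilon_{k+1}$. They concern open sets and ranks, so they define measurable events. By bounded convergence, the probability that one fails tends to zero with $\rho_{k+1}$. Given $\zeta>0$, choose the constants $\rho_1,\rho_2,\dots$ successively so that the total probability of these *exceptions* is below $\zeta$.

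(c) Suppose that the support estimates are analytic near $z^k$ for some $k\le s-1$. They are then locally constant. Barring exceptions, they agree at $z^{s-1}$ and $z^s$. Each estimate made at $z^{s-1}$ equals $S_s$ with probability at most $1/(N-s)$, because $i_s$ is uniform outside $S_{s-1}$.

The success level $p$ is at most the average success probability on $x^s$.

**Proof of Theorem 2.** The following holds for each $j$ and $S$ and almost every $(A,x)$:

> If $W_{j-1}$ is regular and $\dim\Phi(W_{j-1})+m\le|S|$, then $W_j$ is regular and $\dim\Phi(W_j)\le\dim\Phi(W_{j-1})+m$.

To see this, let $G=(W_{j-1},Z_j)$. It has constant rank near $z$, and $\Phi(G)=\Phi(W_{j-1})\oplus L_j$. Neither the hypothesis nor the space $A_S^\top\Phi(W_{j-1})$ depends on $A_j$. For almost every $A_j$, its rows restricted to $S$ are independent modulo that space. Hence $G$ is regular, and Lemma 1 applies.

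We now construct $\tau_k$ such that $W_{\tau_k}$ is regular at $(A,x^k)$, starting from $\tau_0=0$. If $\tau_k<J$, apply Lemma 2 to $W_{\tau_k}$ and set
$$Y_k=m\left\lfloor\frac{k+1-b_{i_{k+1}}}{m}\right\rfloor,\qquad\tau_{k+1}=\min\{J,\ \tau_k+Y_k/m\}.$$
Barring exceptions, Lemma 2 and repeated use of the statement above show that $W_{\tau_{k+1}}$ is regular at $(A,x^{k+1})$. After reaching $J$, or after an exception, set all later $Y_k$ equal to $s$.

We have $0\le Y_k\le s$, and Lemma 2 gives
$$\mathbb E[Y_k\mid\mathcal F_k]\ge(k+2-m-\kappa)_+.$$
These lower bounds, summed over $0\le k\le s-2$, are at least $\frac12(s-m-\kappa)_+^2$. By (4) and the Azuma–Hoeffding inequality, $\sum Y_k\ge M$ except with probability $e^{-2u^2/s^3}$.

In that case, barring exceptions, $\tau_k=J$ for some $k\le s-1$. Observation (c) now gives
$$p\le e^{-2u^2/s^3}+\frac1{N-s}+\zeta.$$
Let $\zeta\to0$. ∎

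## Appendix C. Proof of Theorem 3

Let $A'$ and $A''$ consist of the first $n$ and the first $s+1$ rows. There is $K=K(N,s,\eta)\ge1$ such that, with probability at least $1-\eta$, we have $\|A''\|_{2\to2}\le K$ and
$$\|A'(w-x)\|_2\ge\|w-x\|_2/K\quad\text{for all $(n-1)$-sparse }w,$$
$$\|A''(w-x)\|_2\ge\|w-x\|_2/K\quad\text{for all $s$-sparse }w.$$
Indeed, for each support of $w$, the differences $w-x$ lie in a fixed subspace whose dimension is at most the number of rows. On that subspace the matrix is standard Gaussian, so its least singular value is almost surely positive. The law of this singular value depends only on the dimensions. A finite union bound gives a $K$ that is independent of $x$.

Choose the precision so that the rounding error has Frobenius norm at most $\omega=1/(5K^3\sqrt s)$. Let $\xi_1\ge\xi_2\ge\cdots$ be the magnitudes of the entries of $x$.

Comparing the fit of node 1 with the $n-1$ largest entries of $x$ shows that its error is at most $K^2\sqrt s\,\xi_n$. Hence, at the start of round 3,
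$$\|x_{\bar T}\|_2\le K^2\sqrt s\,\xi_l\tag{C.1}$$
holds with $l=n$.

Suppose that (C.1) holds at the start of a round. Since $\tilde A$ is exact on $T$,
$$\|\tilde A\hat x-y\|_2\le\|\tilde Ax-y\|_2\le\omega\|x_{\bar T}\|_2.$$
Also, $\|\tilde A(\hat x-x)\|_2\ge(1/K-\omega)\|\hat x-x\|_2\ge\|\hat x-x\|_2/(2K)$. Therefore
$$\|\hat x-x\|_2\le4K\omega\|x_{\bar T}\|_2\le\tfrac45\xi_l.$$
If $\xi_l=0$, then $\hat x=x$. Otherwise the support of $\hat x$ contains the $l$ largest entries of $x$. In both cases (C.1) holds in the next round with $l+1$. In round $s+4-n$ we have $l=s+1$, so recovery is exact.

The exact rows cost $\beta N$ numbers. All other traffic is at most $(s+1)^2$ numbers per round. ∎

## Appendix D. Proof of Theorem 4

We may assume $M\le N$, since otherwise $\gamma>s$ and both claims are trivial. Almost surely any $M$ columns of $A$ are independent. A nonzero vector is then orthogonal to fewer than $M$ columns.

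Let $F_{r,j}$ be the message of node $j$ in round $r$. Let $W_r$ collect all messages up to round $r$, and put $G_{r,j}=(W_r,Z_j)$. Call round $r$ *stable at $z$* if the following hold on a neighborhood of $z$:

- $W_r$ is analytic.
- $\mathcal R(W_r,\cdot)=\bigoplus_j\mathcal R_{r,j}$ with $\mathcal R_{r,j}\subseteq E_j$.
- The dimensions of $\mathcal R_{r,j}$ and $P_T\mathcal R_{r,j}$ are constant, for all $j$ and all column sets $T$.

Stability is an open condition, and round 0 is stable everywhere. At a stable point, every $G_{r,j}$ has locally constant rank.

At a stable point, $W_r$ also has rank at most $D$. Indeed, on a connected neighborhood, those of its components that are not identically zero are simultaneously nonzero somewhere.

**Lemma 3:** Fix $S$ and $r<R$. For almost every $(A,x)$ at which round $r$ is stable and all $G_{r,j}$ are regular, round $r+1$ is stable at $(A,Ax)$.

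*Proof.* Apply Lemma 1 to $(W_r,F_{r+1,j})$, which is a piecewise analytic function of $G_{r,j}$. Its gradient span has locally constant dimension and lies between $\mathcal R(W_r,\cdot)$ and $\mathcal R(W_r,\cdot)+E_j$. It therefore has the form
$$\mathcal R_{r+1,j}\oplus\bigoplus_{l\ne j}\mathcal R_{r,l},\qquad\mathcal R_{r,j}\subseteq\mathcal R_{r+1,j}\subseteq E_j.$$
Summing over $j$ gives the required splitting, with locally constant dimensions.

Next append $y_j$ and the columns $T$ of $A_j$ to this map, and apply Lemma 1 again. The resulting rank is $\dim P_T\mathcal R_{r+1,j}$ plus a local constant. So that dimension is locally constant too. ∎

For a stable round $r$ and $i\notin S$, define
$$U_i(r,S,z)=\{\phi:\ \phi e_i^\top\in P_S\mathcal R(W_r,z)\}.$$
These spaces grow with $r$ and with $S$. Since the spaces $U_ie_i^\top$ occupy different columns,
$$\sum_{i\notin S}\dim U_i\le D.\tag{D.1}$$

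The space $U_i$ splits as a direct sum over the nodes. Its $j$th part is the kernel of $P_{S\cup\{i\}}$ on $P_S\mathcal R_{r,j}$, which has locally constant dimension. Hence $U_i$ and $U_i+L_j$ vary continuously with $z$.

**Proof of Theorem 4.** Use the signal of Appendix B. We maintain a round $r_k$ that is stable at $z^k$, starting from $r_0=0$. For $i\notin S_k$, put
$$U_i^k=U_i(r_k,S_k,z^k),\qquad u_i^k=\dim U_i^k,$$
$$V_{i,j}^k=(U_i^k+L_j)\cap\ker A_{S_k}^\top,\qquad\nu_i^k=\max_j\dim V_{i,j}^k.$$
Initially $u_i^0=0$ and $\nu_i^0\le m$. Call step $k$ *blocked* if $\nu^k_{i_{k+1}}>0$. At a blocked step, keep $r_{k+1}=r_k$.

*An unblocked step advances one round.* Let $i=i_{k+1}$, and take $\phi\in\Phi(G_{r_k,j})$ at $(A,x^{k+1})$. Apply $P_{S_k}$ in (B.1) and use the splitting over the nodes. Since $\epsilon_{k+1}\ne0$, we obtain
$$\phi\in U_i(r_k,S_k,z^{k+1})+L_j.$$
For small $\epsilon_{k+1}$, continuity and $\nu_i^k=0$ show that this space meets $\ker A_{S_k}^\top$ only at zero. Thus all $G_{r_k,j}$ are regular at $(A,x^{k+1})$.

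If $r_k<R$, Lemma 3 allows $r_{k+1}=r_k+1$. If $r_k=R$, Lemma 1 makes all support estimates analytic near $z^{k+1}$, and we stop. We also stop at an exception, and in any case after step $s-2$.

Let $X$ count the blocked steps. It takes $R+1$ unblocked steps to reach the support estimates. By observation (c),
$$p\le\Pr(X\ge s-R-1)+\frac J{N-s}+\zeta.\tag{D.2}$$

*There are few blocked steps.* Call $i$ *spared* at step $k$ if $a_{i_{k+1}}$ is orthogonal to some nonzero space $V_{i,j}^k$. Given $\mathcal F_k$, this has probability at most $JM/(N-k)$. The number $g_k$ of spared indices therefore has conditional mean at most $JM$.

Consider two consecutive executed steps and $i\notin S_{k+1}$. The space $U_i(r_k,S_k,z^{k+1})$ has dimension $u_i^k$ and is contained in $U_i^{k+1}$. The dimension of the intersection of a continuously varying space with a fixed space is upper semicontinuous. For small $\epsilon_{k+1}$, it follows that
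$$\dim V_{i,j}^{k+1}\le\dim\left(V_{i,j}^k\cap a_{i_{k+1}}^\perp\right)+u_i^{k+1}-u_i^k.$$
Taking the maximum over $j$ gives
$$\nu_i^{k+1}\le\nu_i^k+u_i^{k+1}-u_i^k-\mathbf 1\{\nu_i^k>0,\ i\text{ not spared}\}.\tag{D.3}$$

Let $k^*$ be the last executed step, and let $i\notin S_{k^*}$. Sum (D.3) over $k<k^*$, and bound the indicator at step $k^*$ by $\nu_i^{k^*}$. This shows that $i$ has $\nu_i^k>0$ without being spared in at most $m+u_i^{k^*}$ steps.

Let $q_k$ count the indices with $\nu_i^k>0$. The indices in $S_{k^*}$ contribute at most $s^2$ to $\sum q_k$. By (D.1),
$$\sum_kq_k\le Nm+D+s^2+\sum_kg_k.$$

Step $k$ is blocked with conditional probability $p_k=q_k/(N-k)$. Put $\mu=m+D/N$. We may assume $\mu\le s$ and $s-R-1>0$, as otherwise there is nothing to prove. Then
$$\sum_kp_k\le\mu+\Gamma,\qquad\Gamma=\frac{2s^2+\sum_kg_k}{N-s},\qquad\mathbb E\Gamma\le\frac{s(2s+JM)}{N-s}.\tag{D.4}$$

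*Conclusion.* We have $\mathbb EX=\mathbb E\sum p_k$. Apply Markov's inequality in (D.2) and let $\zeta\to0$ to get
$$p\,(s-R-1)\le\mu+\frac{s(2s+JM+J)}{N-s}\le\mu+\gamma.$$
This implies (7).

For (8), note that $s-R-1=\mu+\Delta$. By (D.4), the event in (D.2) requires $X-\sum p_k\ge\Delta/2$ or $\Gamma\ge\Delta/2$. The first has probability at most $e^{-\Delta^2/(2s)}$ by the Azuma–Hoeffding inequality. The second has probability at most $2\gamma/\Delta$. Since $J/(N-s)\le\gamma/\Delta$, letting $\zeta\to0$ proves (8). ∎

## References

[1] E. Candès, J. Romberg, T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 52 (2006) 489–509.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 52 (2006) 1289–1306.

[3] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

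[4] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, 49 (2011) 2543–2563.

[5] J.-L. Bouchot, S. Foucart, P. Hitczenko, "Hard thresholding pursuit algorithms: number of iterations," *Appl. Comput. Harmon. Anal.*, 41 (2016) 412–435.

[6] G. Azarnia, M. A. Tinati, A. A. Sharifi, H. Shiri, "Incremental and diffusion compressive sensing strategies over distributed networks," *Digital Signal Processing* (2020).

[7] G. Mateos, J. A. Bazerque, G. B. Giannakis, "Distributed sparse linear regression," *IEEE Trans. Signal Process.*, 58 (2010) 5262–5276.

[8] S. Patterson, Y. C. Eldar, I. Keidar, "Distributed compressed sensing for static and time-varying networks," *IEEE Trans. Signal Process.*, 62 (2014) 4931–4946.

[9] R. Fonseca, B. Nadler, "Distributed sparse linear regression under communication constraints," arXiv:2301.04022.

[10] J. Steinhardt, J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *Proc. COLT* (2015).

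[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *Proc. STOC* (2016).

[12] J. Acharya, C. De Sa, D. J. Foster, K. Sridharan, "Distributed learning with sublinear communication," arXiv:1902.11259.

[13] V. Sharan, A. Sidford, G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *Proc. STOC* (2019).

[14] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math (2026).

[15] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 27 (1980) 384–392.

[16] Z.-Q. Luo, J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, 40 (1993) 1019–1047.

[17] K. Do Ba, P. Indyk, E. Price, D. P. Woodruff, "Lower bounds for sparse recovery," *Proc. SODA* (2010).

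[18] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 22 (1993) 211–219.

[19] D. L. Donoho, Y. Tsaig, I. Drori, J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 58 (2012) 1094–1121.

[20] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley (1982).
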